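\documentclass[runningheads,envcountsame,a4paper]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}^2}
\newcommand{\Win}{\operatorname{Win}}
\newcommand{\Pre}{\operatorname{Pre}}
\newcommand{\cnt}{\operatorname{cnt}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\rt}[1]{\mathsf{#1}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ea}{\mathtt{a}}
\newcommand{\eb}{\mathtt{b}}
\newcommand{\ed}{\mathtt{d}}
\newcommand{\et}{\mathtt{t}}
\newcommand{\eL}{\mathtt{L}}
\newcommand{\eR}{\mathtt{R}}

\title{Stateless Attacker-Defender Games on Surface Groups and Other Hyperbolic Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stateless Attacker-Defender Games on Hyperbolic Groups}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In an Attacker-Defender game on a group, two players without control states take turns multiplying the position by elements of their finite sets of moves, and Attacker tries to reach the identity. We prove that on a word-hyperbolic group the winner is decidable if and only if the group is virtually free. Every other hyperbolic group carries a fixed game, with two moves for Defender, whose set of winning initial positions is undecidable. The main case is that of surface groups, which have no free or direct factor in which to store a state. We first prove undecidability for recursive walking automata that move along the edges and levels of a tree but cannot recognise its root. We then encode these automata into stateless games.
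\end{abstract}

\section{Introduction}

Games with infinitely many positions are a standard model in verification and logic \cite{MS85,W01}. Their decidability is hardest to settle when the model leaves very little room for encoding a computation. An extreme case is that of \emph{stateless} games on a group $G$. Each player has a finite set of elements of $G$, all available at all times. In every round Defender multiplies the position by one of his elements, Attacker does the same, and Attacker wins if the result is the identity. For $G=\Z^n$ these are the robot games of \cite{DR13,AR13}.

Halava, Harju, Niskanen and Potapov \cite{HHNP} proved that the winner is undecidable on the direct product $F_2\times\Z$. By embeddings they transferred the result to $4\times4$ integer matrices and to braids. On the free group $F_2$ itself the winner is decidable, by the theorem of Muller and Schupp \cite{MS85}. This raises the question of how far a group can be from free before its games become undecidable. The embeddings of \cite{HHNP} give no information on hyperbolic groups, the most studied generalisation of free groups, because these do not contain $\Z^2$.

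In this paper we answer the question for all hyperbolic groups (Theorem~\ref{main}). The games are decidable exactly when the group is virtually free. In every other case there is one fixed game for which the winner is undecidable, the input being the initial position. Defender's only choice in this game is whether to pass or to play one fixed element.

The same boundary is known for more expressive formalisms. Kuske and Lohrey \cite{KL05} showed that a Cayley graph has decidable monadic second-order theory only if the group is virtually free. The domino problem is undecidable on surface groups, by Aubrun, Barbieri and Moutot \cite{ABM19}, and on all hyperbolic groups that are not virtually free, by Bartholdi \cite{B23}. Those results use arbitrarily many sets or tiles, whereas a stateless game defines a single set by a monotone rule. At the other extreme, when Defender has one move, the game is the membership problem for finitely generated subsemigroups. This is undecidable in some hyperbolic groups \cite{R82}, and for surface groups there are positive partial results \cite{ABDFR26}. We do not address the one-player problem.

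The absence of states is the main difficulty. Together with the identity, the winning positions of a stateless game form a submonoid. Hence every position in a simulated computation is the origin of another copy of the whole computation. If the states can be written in a separate free factor, the copies stay apart. A surface group offers no such place: it is neither a free nor a direct product, and all its subgroups of infinite index are free. Our simulation therefore runs through copies of itself, nested to unbounded depth, and it cannot tell them from the original.

We isolate this difficulty as a problem on walking automata without a root test, and solve it in Section~\ref{sec:walk}. Signals are rerouted so that each one passes through all copies without being mistaken for one of their signals. The routing is computed recursively with the help of shorter signals. For one-ended hyperbolic groups whose boundary is not a circle, we keep the copies apart instead, using theorems of Bowditch \cite{Bo98} and of Mackay and Sisto \cite{MaS20}. Section~\ref{sec:games} turns the automata into games. The longer proofs are given in full in the Appendices.

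\section{Notations and Definitions}

A \emph{game} on a finitely generated group $G$ is a pair of nonempty finite sets $U,V\subseteq G$, the moves of Attacker and Defender. A round leads from $y$ to $yvu$, where first Defender chooses $v\in V$ and then Attacker chooses $u\in U$. Attacker wins if some round ends at $1$. Put
\[
\Pre(X)=\{y\in G\mid \forall v\in V\ \exists u\in U\colon yvu\in X\}.
\]
The set $\Win$ of positions from which Attacker has a winning strategy is the least set with $\Pre(\Win\cup\{1\})\subseteq\Win$. The \emph{game problem} for $G$ asks whether $w\in\Win$, where $U$, $V$ and $w$ are given by words in the generators. The following was observed for $\Z$ in \cite{AR13}.

\begin{lemma}\label{monoid}
The set $\Win\cup\{1\}$ is a submonoid of $G$.
\end{lemma}
\begin{proof}
From $xy$, Attacker reaches $x$ by following his strategy for $y$. He then follows his strategy for $x$. \qed
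\end{proof}

Let $\|x\|$ be the word length of $x\in G$, and let $(x|y)=\frac12(\|x\|+\|y\|-\|x^{-1}y\|)$. The group is \emph{hyperbolic} if there is $\delta$ such that $(x|z)\ge\min\{(x|y),(y|z)\}-\delta$ for all $x,y,z$. A \emph{surface group} is the fundamental group of a closed orientable surface of genus at least two. We use the following standard facts on hyperbolic groups \cite{GH90,BH99}.

Quasi-geodesics stay uniformly close to geodesics. The group acts on a compact metrisable space $\ov G=G\cup\partial G$, and two sequences with the same limit in $\partial G$ satisfy $(x_n|y_n)\to\infty$. An element $h$ of infinite order has an attracting and a repelling fixed point $h^+,h^-\in\partial G$, and $h^n\to h^+$ uniformly on compact subsets of $\ov G\setminus\{h^-\}$. If two such elements share a fixed point, they share both and generate a virtually cyclic group. Otherwise high powers of them freely generate a free group.

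For a path $\pi$ in a directed graph with edge labels in $G$, we write $|\pi|$ for its length and $\ov\pi$ for its \emph{value}, the product of its labels.

\begin{definition}
A \emph{frame} in a hyperbolic group $G$ is a finite directed multigraph with edge labels in $G$ and a base vertex $\iota$, such that
\begin{enumerate}
\item[(F1)] the graph is strongly connected;
\item[(F2)] there are $\epsilon>0$ and $C$ with $\|\ov\pi\|\ge\epsilon|\pi|-C$ for all paths $\pi$;
\item[(F3)] two nonempty closed paths at $\iota$ have values with different attracting points.
\end{enumerate}
\end{definition}

By (F2), paths trace uniform quasi-geodesics. So nonempty closed paths have values of infinite order, and there is a constant $c$ with
\begin{equation}\label{eq:c}
(\ov\pi^{\,-1}\,|\,\ov{\pi'})\le c\qquad\text{for every path }\pi\pi'.
\end{equation}
Let $R_\eta$ be the set of values of paths from $\iota$ to the vertex $\eta$. Put $R=\bigcup_\eta R_\eta$ and $K=R_\iota$.

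A \emph{route} is a regular expression, or a finite automaton, over \emph{steps} $s\in G$ and \emph{tests} $p?$. Here $p$ is a predicate symbol or one of the sets $R_\eta$. Once the predicate symbols are interpreted as subsets of $R$, a route denotes a binary relation on $R$. The step $s$ relates $x$ to $xs$ when both are in $R$, and the test $p?$ relates each $x\in p$ to itself. We write composition with a semicolon, and $\dia{r}p$ for the domain of $r;p?$. This notation comes from dynamic logic \cite{FL79}. The converse of a route is again a route.

\begin{definition}
A \emph{walking system} over a frame has finitely many predicate symbols and one route for each of them, in which all the symbols may be tested. Its meaning is the least interpretation in which each predicate is the domain of its route. The system is \emph{undecidable} if, for some predicate $p$, the set of paths $\pi$ from $\iota$ with $\ov\pi\in p$ is undecidable.
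\end{definition}

Since $KR_\eta\subseteq R_\eta$, every predicate satisfies $Kp\subseteq p$. In particular no predicate can test for the identity.

A two-counter machine has six operations on $\N^2$: an increment, a decrement and a zero test for each counter. We regard them as partial functions.

\begin{lemma}\label{counters}
Consider a walking system, a set $Z\subseteq R$, a map $\cnt\colon Z\to\N^2$ and elements $[i,j]\in\cnt^{-1}(i,j)$. Suppose that each operation $o$ has a route which
\begin{enumerate}
\item[(i)] leads from $z\in Z$ only to elements $z'\in Z$ with $\cnt(z')=o(\cnt(z))$, and
\item[(ii)] leads from $[i,j]$ to $[i',j']$ whenever $o(i,j)=(i',j')$.
\end{enumerate}
Suppose also that from $(i,j)$ one can compute finitely many paths from $\iota$ whose values lie in $\cnt^{-1}(i,j)$ and include $[i,j]$. Then the system extends to an undecidable one.
\end{lemma}
\begin{proof}
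Fix a two-counter machine for which halting from given counter values is undecidable \cite{M67}. Add a predicate $p_q$ for each state $q$. It is $R$ for the halting state. Otherwise it is the union of the sets $\dia{r_o}p_{q'}$ over the instructions $(q,o,q')$, where $r_o$ is the route of $o$. By (i) and (ii), the machine halts from $(q,i,j)$ if and only if one of the computed paths has its value in $p_q$. \qed
\end{proof}

\section{Walking Systems without a Root Test}\label{sec:walk}

We show that surface groups, and one-ended hyperbolic groups whose boundary is not a circle, have frames with undecidable walking systems. We begin with surface groups.

Suppose that the edges leaving each vertex of a frame are linearly ordered. The paths from $\iota$ are then the \emph{nodes} of an ordered tree. Nodes of the same length are ordered lexicographically, from left to right, and $x^+$ denotes the successor of $x$ in this order.

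\begin{definition}
Such a frame is \emph{planar} if distinct nodes have distinct values, there are at least five loops at $\iota$, and each vertex $\eta$ has an element $\nu(\eta)\in G$ such that $\ov{x^+}=\ov x\,\nu(\eta)$ whenever $x$ ends at $\eta$ and has a successor.
\end{definition}

\begin{lemma}\label{surface}
Every surface group has a planar frame.
\end{lemma}

The levels of the tree are arcs of the concentric rings of the Cayley graph, which were also used in \cite{ABM19}. The proof is in Appendix~A.

In a planar frame a route can move to a child, to the parent, or along a level. With a root test it would be easy to build a grid: take a family of branches and join them level by level. Without it, the branches must be recognised by a marker. A walk along a level then meets copies of the marker and has no way to know where to stop.

We use two devices. First, each signal has a channel that no other signal can enter. Every walk that passes below the start of a signal moves one level down, which frees the channel, and it moves back up when it passes below the end. Second, we allow only about $n/2$ signals between the $n$th branch and the next. This bound keeps the nested detours finite.

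Fix five loops $\#,\et,\ed,\ea,\eb$ at $\iota$ with $\et<\ed<\ea<\eb$. A node $x\#\et^n\ea^i$ with $n,i\ge0$ is a \emph{comb node}. It belongs to the comb with \emph{root} $x\#$, and it has \emph{coordinates} $(n,i)$ and \emph{slack} $n-2i$. For a comb node $y$, we call
\begin{itemize}
\item $y\eb$ a \emph{source} if $y$ has slack at least $3$;
\item $y\ed$ a \emph{sink} if $y$ has slack at least $0$ and $i\ge1$.
\end{itemize}
The \emph{charge} $\chi$ is $+1$ on sources, $-1$ on sinks and $0$ on all other nodes.

Write $w\eL^j$ and $w\eR^j$ for the leftmost and rightmost descendants of $w$ at depth $j$. If $x$ has a successor, then $x^+=w\eL^j$ for a unique node $w$ that is not a first child. The \emph{walk} moves from $x$ to $w\eL^{j+\chi(w)}$, and $w$ is the \emph{gate} of this move. If $j=0$ and $\chi(w)=-1$, the walk is instead \emph{absorbed} at $w$.

\begin{lemma}\label{wire}
Let $y$ be a comb node with coordinates $(n,i)$ and slack at least $3$, and let $y'$ be the node $(n-1,i+1)$ of the same comb. The walk from the source $y\eb$ stays below the root of the comb and is absorbed at the sink $y'\ed$. If one of its gates is $z\eb$ or $z\ed$ for a node $z$ of any comb, then the coordinates of $z$ are lexicographically smaller than $(n,i)$.
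\end{lemma}

The charge is not a regular property of a node, since it compares $n$ with $2i$. However, the walk itself can make this comparison. The last sentence of the lemma shows that the resulting recursion is well founded.

\begin{theorem}\label{planar}
Every planar frame has an undecidable walking system.
\end{theorem}

Lemma~\ref{wire} and Theorem~\ref{planar} are proved in Appendix~A.

Bonk and Kleiner \cite{BK05} proved that every one-ended hyperbolic group contains a quasi-isometric copy of the hyperbolic plane $\HH$. If the boundary is not a circle, the plane can be chosen so that it never follows a long power of a certain element $g$. We label the edges that return to $\iota$ by such a power, which places all copies of the computation far from the original. The plane need not have a finite description. We only use it to show that certain level sets are connected, and the routes search these sets nondeterministically.

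\begin{theorem}\label{thin}
Every one-ended hyperbolic group whose boundary is not a circle has a frame with an undecidable walking system.
\end{theorem}

The proof is in Appendix~B.

\section{Applications to Attacker-Defender Games}\label{sec:games}

\subsection{Removing the Control States}

A walking system is evaluated by a game with states in the usual way: Attacker follows the routes and Defender may challenge any test. We store a state $q$ by appending a long marker $m_q$ to the position, and we choose the markers so that marked positions lie in $K$. The copies forced by Lemma~\ref{monoid} then begin at elements of $K$, where the walking system already allows for them. A ping-pong argument shows that Attacker gains nothing from moves that belong to a wrong state.

\begin{theorem}\label{compile}
If a hyperbolic group has a frame with an undecidable walking system, then it has a game with $|V|=2$ whose set $\Win$ is undecidable.
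\end{theorem}

The proof is in Appendix~C.

\subsection{Games on Hyperbolic Groups}

\begin{theorem}\label{main}
The game problem for a hyperbolic group $G$ is decidable if and only if $G$ is virtually free. If $G$ is not virtually free, then it has a fixed game with $V=\{1,v\}$ for which it is undecidable whether Attacker wins from a given position.
\end{theorem}
\begin{proof}
We have $w\in\Win$ if and only if $w\in\Pre(X)$ for every set $X$ with $1\in X$ and $\Pre(X)\subseteq X$. This is a monadic second-order sentence about the rooted labelled Cayley graph. Such sentences are decidable for virtually free groups \cite{MS85}.

Suppose that $G$ is not virtually free. By Dunwoody's theorem \cite{D85}, $G$ is the fundamental group of a finite graph of groups with finite edge groups and vertex groups with at most one end. Some vertex group is one-ended. It is quasiconvex, and therefore hyperbolic. A game on a subgroup is also a game on $G$, so we may assume that $G$ is one-ended.

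If $\partial G$ is not a circle, apply Theorems~\ref{thin} and~\ref{compile}. If it is a circle, then $G$ acts properly and cocompactly by isometries on $\HH$ \cite{T88,G92,CJ94}. So a subgroup of $G$ maps onto a surface group with finite kernel. Lemma~\ref{surface} and Theorems~\ref{planar} and~\ref{compile} give a game on the surface group. Give Defender one lift of each of his moves, and give Attacker all lifts of his. The new winning set in the subgroup is the preimage of the old one, so it is undecidable.

Finally, replacing $V=\{v_0,v_1\}$ by $\{1,v_1v_0^{-1}\}$ and $U$ by $v_0U$ does not change $\Pre$. \qed
\end{proof}

\subsection{Matrix Games, Monotone Growth and Torsion Groups}

For arbitrary $2\times2$ integer matrices, even the one-player mortality problem has recently been shown to be undecidable \cite{QSDL26}. Theorem~\ref{main} gives the exact boundary for games on discrete groups of $2\times2$ real matrices with determinant one.

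\begin{corollary}
A finitely generated discrete subgroup $G$ of $SL(2,\mathbb R)$ has a decidable game problem if and only if it is not cocompact. If it is cocompact, the problem is also undecidable when the moves act on the orbit of a fixed nonzero row vector and this vector is the target.
\end{corollary}
\begin{proof}
The group is hyperbolic, and it is virtually free exactly when it is not cocompact. A matrix of determinant one that fixes a nonzero vector is unipotent. A cocompact group has no unipotent element other than $1$, so it acts freely on nonzero vectors. \qed
\end{proof}

The theorem can also be read as a statement on bootstrap percolation.

\begin{corollary}
Let $G$ be hyperbolic and not virtually free. There is a finite set $P\subseteq G\times G$ with the following property. Start with $1$ as the only infected element, and infect $x$ whenever $xs$ and $xs'$ are infected for some $(s,s')\in P$. Then it is undecidable whether a given element is ever infected.
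\end{corollary}
\begin{proof}
Take $P=U\times vU$ in Theorem~\ref{main}. The infected set is $\Win\cup\{1\}$. \qed
\end{proof}

Some hypothesis on the group is needed in Theorem~\ref{main}. For large primes $p$ there are infinite two-generated groups with solvable word problem in which every nontrivial proper subgroup has order $p$ \cite{O91}. They are not virtually free.

\begin{proposition}
These groups have a decidable game problem.
\end{proposition}
\begin{proof}
A submonoid of a torsion group is a subgroup. By Lemma~\ref{monoid}, $\Win\cup\{1\}$ has at most $p$ elements or equals $G$. Iterate $X\mapsto X\cup\Pre(X)$ from $\{1\}$ until the finite set $X$ is stable or has more than $p$ elements. Then $\Win=\Pre(X)$ in the first case and $\Win=G$ in the second. \qed
\end{proof}

\section*{Appendix A}

\subsubsection*{Proof of Lemma~\ref{surface}.}
Let $k\ge8$ be four times the genus. The standard Cayley graph is the $1$-skeleton of the tiling of $\HH$ by regular $k$-gons, with $k$ at each vertex. The group preserves orientation, so the edge labels occur in the same cyclic order at every vertex.

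Let $D_0=C_0=\{1\}$, and let $D_{n+1}$ be the union of the faces that meet $D_n$. We recall the classical description of these sets. For $n\ge1$, $D_n$ is a convex polygon, bounded by a cycle $C_n$ whose vertices each lie in one or two faces of $D_n$. Indeed, the faces added to $D_n$ form a ring in which consecutive faces share an edge leaving $C_n$. So each new boundary vertex lies in one or two faces and has angle at most $4\pi/k<\pi$. The sets $C_n$ partition the vertices. A vertex of $C_n$ has two edges on $C_n$ and at most one edge to $C_{n-1}$. Its other edges lead \emph{outward}, to $C_{n+1}$.

Orient the cycles in the same sense. The \emph{type} of $x\in C_n$, $n\ge1$, is the pair of labels of the edges to its predecessor and its successor. Its \emph{children} are the vertices of $C_{n+1}$ from the end of its first outward edge up to, but excluding, the end of the first outward edge of its successor. There are at least two children, and the sets of children partition $C_{n+1}$ in cyclic order.

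The type of $x$ determines the labels of its outward edges and of the faces following them, and the children lie on these faces. A child at the end of an outward edge has its two ring edges next to that edge in the cyclic order. Any other child has both ring edges on its face. So the type of $x$ determines the ordered list of the elements $x^{-1}x'$, for $x'$ a child, and the types of these children.

This defines a finite labelled graph on the types that occur. Take a strongly connected component that no edge leaves, and a vertex $\iota$ in it. The paths from $\iota$ correspond to the descendants of a vertex of type $\iota$, so they have distinct values. The successor of a node is its successor on the ring, which defines $\nu$. A path of length $n$ moves outward by $n$ rings, and this gives (F2).

There are closed paths $\pi_1,\pi_2$ at $\iota$ with different first edges. The products of three factors from $\{\pi_1\pi_2,\pi_2\pi_1\}$ are eight closed paths of one length $p$. Take the paths of length $p$ as new edges, in lexicographic order, and keep the vertices reachable from $\iota$. The graph is still strongly connected, because a path from $\iota$ extends to a closed path, which can be repeated $p$ times. The other properties persist. Two loops generate a free monoid, so they do not lie in a virtually cyclic group. This gives (F3). \qed

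\subsubsection*{Proof of Lemma~\ref{wire}.}
Call a node \emph{free} if it is the root of a comb or is not a comb node. If a node is not a comb node, all its children are free and uncharged. The \emph{cells} of a comb are the free children of its nodes. Every node below the root of the comb either belongs to the comb or lies in the subtree of exactly one cell. Comb nodes are uncharged. A charged cell is not a first child, so it is the gate whenever the walk enters its subtree.

We first prove the following by induction on $j$.

\smallskip
$(*)$ \emph{If $z$ is free, the walk from $z\eL^j$ reaches $z\eR^j$ within the subtree of $z$. If a gate on the way is a child of a comb node, that node has first coordinate at most $j$.}
\smallskip

The case $j=0$ is trivial. If $z$ is not a comb node, the walk crosses the subtrees of its children one after another, each at depth $j-1$.

Let $z$ be the root of a comb. As long as cells are entered at depth less than $j$, the induction hypothesis applies to them. The length of the current node, measured when it leaves a cell, then changes only by the charge of that cell. The walk first crosses uncharged cells to the left of $z\et^j$ and reaches $z\et^j$.

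We claim that it continues from $z\et^n\ea^k$ to $z\et^{n-1}\ea^{k+1}$ whenever $n\ge1$ and $n+k=j$. Put $x=z\et^{n-1}$ and $\ell=\lfloor(n-1)/2\rfloor$. The cells between $x\et\ea^k$ and $x\ea^{k+1}$ are, in order,
\begin{itemize}
\item the children of $x\et\ea^{k-1},\dots,x\et\ea,x\et$ to the right of the edge $\ea$;
\item the children of $x$ strictly between the edges $\et$ and $\ea$;
\item the children of $x\ea,\dots,x\ea^k$ to the left of the edge $\ea$.
\end{itemize}
All have length at most $|x|+k+1$. With $h=\min(k,\ell)$, the charged ones are
\begin{equation}\label{eq:list}
\text{the sources }x\et\ea^{m-1}\eb\ \ (m=h,\dots,1),\quad\text{then the sinks }x\ea^m\ed\ \ (m=1,\dots,h).
\end{equation}
So the length rises from $|x|+k+1$ by $h$ and then falls back. The walk arrives at each sink with length at least $|x|+k+2$, and hence is not absorbed. It ends at $x\ea^{k+1}$. These cells have length at least $|z|+n$, so they are entered at depth at most $j+\ell-n<j$. The induction hypothesis therefore does apply, and the claim follows.

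The walk thus reaches $z\ea^j$. The remaining cells are uncharged, because a comb node with $n=0$ has no source as a child. So the walk reaches $z\eR^j$. The nodes of this comb that were involved have first coordinate at most $j$, which completes the proof of $(*)$.

For the lemma, write $y=x\et\ea^{k-1}$ with $k=i+1$. The slack condition says that $k\le\ell=\lfloor(n-1)/2\rfloor$. The walk starts at the first source in \eqref{eq:list}, with length $|x|+k+1$, and crosses the following cells by $(*)$. It gains $k-1$ in length at the other sources and loses $k-1$ at the first $k-1$ sinks. It arrives at the sink $x\ea^k\ed=y'\ed$ with length $|x|+k+1$, and is absorbed there.

Among the cells that serve as gates, those ending in $\eb$ or $\ed$ are children of nodes $(n,i')$ with $i'<i$ or of nodes with first coordinate $n-1$. Every cell is entered at depth at most $2k-1<n$, so $(*)$ gives the required bound for the gates inside cells. \qed

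\subsubsection*{Proof of Theorem~\ref{planar}.}
We identify nodes with their values. For an edge $e$ leaving $\eta$, put $\rt{push}\,e=R_\eta?;\ov e$, and let $\rt{pop}\,e$ be its converse. These routes append and remove the last edge $e$. A node has a successor if and only if one of its edges is not last among its siblings, and this can be tested by popping. Following this test by $\bigcup_\eta R_\eta?;\nu(\eta)$ gives a route $\rt{next}$ from $x$ to $x^+$.

On nodes that contain $\#$, any regular condition on the edges after the last $\#$ can be tested by popping, and so can its negation. We call these \emph{suffix tests}.

We introduce predicates $\rt{ge}_k$ and $\rt{lt}_k$ for $0\le k\le5$. They are intended to be the sets of comb nodes with slack at least $k$ and less than $k$. The charges are described by
\begin{align*}
\rt{ch}_{+1}&=\dia{\rt{pop}\,\eb}\rt{ge}_3, &
\rt{ch}_{-1}&=\dia{\rt{pop}\,\ed;I?}\rt{ge}_0,\\
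\rt{ch}_{0}&=O\cup\dia{\rt{pop}\,\eb}\rt{lt}_3\cup\dia{\rt{pop}\,\ed}\rt{lt}_0.
\end{align*}
Here $I$ is the suffix test for $\et^*\ea^+$, and $O$ is the suffix test for the complement of $\et^*\ea^*\eb\cup\et^*\ea^+\ed$. The predicate $\rt{gate}_\chi$ pops first edges until the node is not a first child, and then tests $\rt{ch}_\chi$. Write $\rt{push}\,\eL$ and $\rt{pop}\,\eL$ for pushing and popping a first edge, and put
\begin{align*}
\rt{walk}&=\rt{next};\bigl(\rt{gate}_0?\ \cup\ (\rt{gate}_{+1}?;\rt{push}\,\eL)\ \cup\ (\rt{gate}_{-1}?;\rt{pop}\,\eL)\bigr),\\
\rt{cross}&=\rt{ge}_3?;\ \rt{push}\,\eb;\ \rt{walk}^*;\ \rt{next};\ \rt{ch}_{-1}?;\ \rt{pop}\,\ed;\ \rt{pop}\,\ea.
\end{align*}
Let $B_{\ge k}$ and $B_{<k}$ be the suffix tests for $\et^n$ with $n\ge k$ and with $n<k$. The remaining definitions are
\begin{align*}
\rt{ge}_k&=B_{\ge k}\cup\dia{\rt{pop}\,\ea}\rt{ge}_{k+2}, &
\rt{lt}_k&=B_{<k}\cup\dia{\rt{pop}\,\ea}\rt{lt}_{k+2} &&(k\le3),\\
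\rt{ge}_k&=\dia{\rt{cross}}\rt{ge}_{k-1}, &
\rt{lt}_k&=\rt{lt}_3\cup\dia{\rt{cross}}\rt{lt}_{k-1} &&(k=4,5).
\end{align*}

Suppose that all predicates have their intended meaning. By Lemma~\ref{wire}, $\rt{cross}$ then relates each comb node $(n,i)$ of slack at least $3$ to the node $(n-1,i)$ of its comb, and relates nothing else. Each right-hand side is therefore contained in the intended set. Hence so is the least solution.

Conversely, we show that in the least solution all true statements $\rt{ge}_k$, $\rt{lt}_k$ hold at a comb node $(n,i)$, and that $\rt{cross}$ can be followed from it if its slack is at least $3$. We use lexicographic induction on $(n,i)$, for all combs at once. For $k\le3$ the statement follows from a suffix test or from the case $(n,i-1)$. By Lemma~\ref{wire}, every charge needed by $\rt{cross}$ is then given by $O$ or by the induction hypothesis. The statements for $k=4,5$ now follow from $\rt{lt}_3$ or from the case $(n-1,i)$.

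Finally, let $Z$ consist of the nodes $[i,j]=\#\et^{2i+j+2}\ea^i$, which have slack $j+2$. The second counter is decremented by $\rt{cross}$, incremented by its converse, and tested for zero by $\rt{lt}_3?$. The first counter is decremented by $\rt{pop}\,\ea;\rt{cross};\rt{cross}$, incremented by the converse of this route, and tested for zero by a suffix test. Lemma~\ref{counters} applies. \qed

\section*{Appendix B}

\subsubsection*{Proof of Theorem~\ref{thin}.}
Let $g\in G$ have infinite order. A set $Y\subseteq G$ is \emph{transversal} if, for every $r$, its intersections with the $r$-neighbourhoods of the cosets $x\langle g\rangle$ have diameter bounded independently of $x$. We use two results on a one-ended hyperbolic group $G$.
\begin{itemize}
\item If $\partial G$ is not a circle, then either it has no local cut point, or $G$ acts on a tree, without a global fixed point, with quasiconvex vertex stabilisers whose limit sets contain all local cut points \cite[Section~5]{Bo98}.
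\item If neither $g^+$ nor $g^-$ is a local cut point, there is a quasi-isometric embedding $\varphi\colon\HH\to G$ with transversal image. This is the transversal embedding theorem of \cite{MaS20}, with the maximal virtually cyclic subgroup containing $g$ as the only peripheral subgroup.
\end{itemize}
If there are no local cut points, take any $g$ of infinite order. Otherwise take $g$ acting hyperbolically on the tree. No nontrivial power of $g$ lies in a vertex stabiliser, so by quasiconvexity $g^\pm$ lie in none of their limit sets. In both cases we obtain $\varphi$. Let $Y$ be its image, translated so that $\varphi(o)=1$ for some point $o$.

\paragraph{A regular language.}
Identify elements of $G$ with their shortlex normal forms. These are geodesic and form a regular prefix-closed language, on which right multiplication by a fixed element is recognised by a synchronous automaton \cite{E92}. Let $T$ be the set of normal forms all of whose factors of length at most $k$ occur in normal forms of elements of $Y$. It is regular, prefix-closed and contains $Y$.

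For large $k$, the paths traced by words of $T$ are transversal, with common bounds. Indeed, there is $r_0$ such that a geodesic with endpoints within $r$ of $x\langle g\rangle$ lies within $r_0$ of this coset, except for end segments of length $r+r_0$. Geodesics from $1$ to $Y$ stay uniformly close to $Y$. So for large $k$ none of their factors of length $k$ can be traced within $r_0$ of a coset, and $k+2(r+r_0)$ is a common bound for $T$. Fix such a $k$. It follows that there is $c_0$ with
\begin{equation}\label{eq:c0}
(z\,|\,g^n)\le c_0\quad\text{and}\quad(z^{-1}|\,g^n)\le c_0\qquad(z\in T,\ n\in\Z).
\end{equation}

\paragraph{Two height functions.}
Take two distinct geodesic rays from $o$. Along each, a subsequence of the normal forms of the image points converges to an infinite word. Let $\alpha_n,\beta_n\in T$ be the prefixes of length $n$ of these two words. They form geodesic rays at bounded distance from the images of the chosen rays, and $(\alpha_m|\beta_n)$ is bounded.

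Write $x(j)$ for the prefix of $x$ of length $j$. Choose $\kappa$ such that $x(j)$ and $y(j)$ are at distance at most $\kappa$ whenever $j\le(x|y)$. For a large $n_0$, let $P$ be the set of normal forms that are prefixes or extensions of $\alpha_{n_0}$. Let $\mu(x)$ be the largest $j\le\|x\|$ such that $x(j)$ is within $\kappa$ of $P$.

Clearly $\mu(\alpha_n)=n$. If $\beta_j$ is within $\kappa$ of an extension of $\alpha_{n_0}$, then $(\beta_j|\alpha_{n_0})\ge\min(j-\kappa,n_0)-\delta$. Since $n_0$ is large, this bounds $j$. So $\mu(\beta_n)\le\mu_0$ for a constant $\mu_0$.

The function $\mu$ is coarsely Lipschitz. To see this, let $x(j)$ be within $\kappa$ of $w\in P$, and let $y$ be at distance $r$ from $x$. Then $(y|w)\ge j-r-\kappa-\delta$. As $P$ is prefix-closed, $\mu(y)\ge j-r-\kappa-\delta-1$. Put
\[
f_1(x)=\|x\|,\qquad f_2(x)=\|x\|+\mu(x).
\]
For fixed $s$, $j$ and $f\in\{f_1,f_2\}$, each of the conditions $f(xs)-f(x)=j$, $\mu(x)=j$ and $\mu(x)=\|x\|$ defines a regular set of normal forms. This is because they are first-order definable from $P$, the multiplication relations, the prefix relation and equality of length, all of which are synchronous.

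\paragraph{Level sets are connected.}
We claim that there are $\rho\ge1$ and $C_1$ with the following property. If $f\in\{f_1,f_2\}$ and $|f(\alpha_m)-f(\beta_n)|\le\mu_0$, then $\alpha_m$ and $\beta_n$ are joined by a chain in $T$, with steps of length at most $\rho$, on which $|f-f(\alpha_m)|\le C_1$.

The function $f\circ\varphi$ is at bounded distance from a continuous function $F$ on $\HH$, and $F$ tends to infinity at infinity. Since $f$ is nondecreasing along $(\alpha_n)$ and $(\beta_n)$, the function $F$ is nondecreasing along the two chosen rays up to an additive constant. Take points $p,q$ on these rays whose images are within a uniform distance of $\alpha_m,\beta_n$. For a large constant $C_2$, put
\[
O_1=\{F<f(\alpha_m)+C_2\},\qquad O_2=\{F>f(\alpha_m)-C_2\}.
\]
The points $p$ and $q$ are joined in $O_1$ through $o$. They are joined in $O_2$ by going out along the rays and around a large circle. These two open sets cover the plane. By the Mayer--Vietoris sequence, $H_0(O_1\cap O_2)$ embeds in $H_0(O_1)\oplus H_0(O_2)$, so $p$ and $q$ are joined in $O_1\cap O_2$. Sample such a path at distances at most $1$ and apply $\varphi$. This proves the claim.

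\paragraph{The frame.}
We use the standard estimate for broken geodesics. If $(y_i^{-1}|y_{i+1})\le c'$ for all $i$, and $\|y_i\|>2c'+2\delta$ for $1<i<m$, then by induction $((y_1\cdots y_i)^{-1}|y_{i+1})\le c'+\delta$. Hence
\begin{equation}\label{eq:broken}
\|y_1\cdots y_m\|\ge\textstyle\sum_i\|y_i\|-2(m-1)(c'+\delta).
\end{equation}

Call $z\in T$ \emph{long} if $\|z\|>2c_0+2\delta$, and fix a long word $z_*$. Take an accessible partial deterministic automaton for $T$, with all states accepting, in which each word that is not long has a state of its own. Let $\iota$ be the initial state. For a large $N$, add an edge to $\iota$ from every state. Its label is $z^{-1}z_*g^N$ at the state of a word $z$ that is not long, and $g^N$ at all other states.

The graph satisfies (F1). A path from $\iota$ that uses $m$ new edges has a value
\begin{equation}\label{eq:form}
x=z_1g^N\cdots z_mg^Nz,\qquad z_1,\dots,z_m\in T\text{ long},\quad z\in T.
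\end{equation}
By \eqref{eq:c0} and \eqref{eq:broken}, for large $N$ the length of the path is at most $\|x\|$. Every path becomes a path from $\iota$ when a bounded prefix is added, so (F2) holds. By \eqref{eq:c}, the positive powers of $\alpha_ng^N$ have product at least $n-c$ with $\alpha_n$, and likewise for $\beta_n$. As $(\alpha_n|\beta_n)$ is bounded, taking $n$ large gives (F3).

Suppose that $m\ge1$ in \eqref{eq:form}, and write $x=z_1g^Nx'$. The same induction, read from the right, gives $(g^{-N}|x')\le c_0+\delta$. By \eqref{eq:broken} for these three factors, a geodesic from $1$ to $x$ passes near $z_1$ and $z_1g^N$, at a distance independent of $N$. These two points lie in one coset of $\langle g\rangle$. Since the words of $T$ are uniformly transversal, for large $N$ the element $x$ is at distance more than $\rho$ from $T$. Fix such an $N$.

A route that starts in $T$ and has steps of length at most $\rho$ therefore stays in $T$. There the sets $R_\eta$ describe the original automaton, and $R_\iota\cap T=\{1\}$.

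\paragraph{The walking system.}
We use only steps of length at most $\rho$. Every regular property of $x\in T$ can be tested by removing letters until $R_\iota$ holds. For $f\in\{f_1,f_2\}$, let $\rt{level}_{f,j}$ be the route that takes arbitrary steps of length at most $\rho$, keeps the total change of $f$ in its finite control within the bound $C_1+\mu_0$, and may stop when this change is $j$. Put
\[
\rt{double}=\bigcup_{0\le j\le\mu_0}(\mu=f_1)?;\ \rt{level}_{f_2,j};\ (\mu=j)?;\ \rt{level}_{f_1,0}.
\]
From an element of length $n$ this route leads only to elements of length $2n$. By the claim, it leads from $\alpha_n$ through $\beta_{2n}$ to $\alpha_{2n}$.

We thus have routes for $n\mapsto2n$ and $n\mapsto n+1$, their converses, and a test for $n=0$. Each acts correctly on lengths throughout $T$, and can be followed between the corresponding elements $\alpha_n$. That successor and doubling lead to undecidability goes back to Robinson \cite{Ro58}; the version we need is short.

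Halving and decrementing read the binary digits of $n$, so all regular properties of the binary expansion can be tested. Encode $(i,j)$ by the number $n$ with expansion $10^j10^i$. Let $\cnt^{-1}(i,j)$ consist of the words of $T$ of length $n$, and let $[i,j]=\alpha_n$. Doubling and halving change $i$, and both zero tests are regular. If $j\ge1$, the next larger number with exactly two ones encodes $(i+1,j-1)$. It is found by repeated increments and tests, and halving it completes the decrement of $j$. To increment $j$, double and then move to the next smaller number with exactly two ones. The words of $T$ of a given length can be listed, so Lemma~\ref{counters} applies. \qed

\section*{Appendix C}

\subsubsection*{Proof of Theorem~\ref{compile}.}
Introduce a predicate for each state and each test of the automata describing the routes. We may then assume that every predicate is of one of two kinds:
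\begin{itemize}
\item \emph{conjunctive}, $p=p_0\cap p_1$ for predicates $p_0,p_1$;
\item \emph{disjunctive}, $p=\{x\in R\mid xs\in p'\text{ for some }(s,p')\in L_p\}$, where $L_p$ is finite and each $p'$ is a predicate or a set $R_\eta$.
\end{itemize}
Let $S$ be a finite symmetric set containing $1$, all steps and all edge labels. Let $\rho=\max_{s\in S}\|s\|$, and let $c$ be as in \eqref{eq:c}.

\paragraph{Tails.}
Choose $k$ so that every path of length $k$ has a value longer than $2c+\rho+2\delta$. The \emph{tail} of a path from $\iota$ is its suffix of length $k$, or the whole path if it is shorter. For a tail $\tau$, let $R_\tau$ be the set of values of paths from $\iota$ that end with $\tau$. If $|\tau|<k$, then $R_\tau=K\ov\tau$. Let $\gamma_\tau$ be the value of a fixed path from the end of $\tau$ to $\iota$, and put
\[
E_\tau=\text{the closure of }R_\tau^{-1}\text{ in }\ov G,\qquad
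\Lambda_\tau=\{\gamma_\tau h^+\mid h\in K\setminus\{1\}\}.
\]
A triple $(\tau,s,\tau')$ with $s\in S$ is \emph{admissible} if two paths from $\iota$ with tails $\tau,\tau'$ have values $x,xs$ for some $x$. We claim that then
\begin{equation}\label{eq:safe}
E_\tau\cap s\Lambda_{\tau'}=\emptyset\qquad\text{and}\qquad sE_{\tau'}\cap\Lambda_\tau=\emptyset.
\end{equation}

Let $z$ be the value of a path that starts at the end of $\tau'$. By \eqref{eq:c},
\[
(x^{-1}|sz)\le((xs)^{-1}|z)+\rho\le c+\rho.
\]
Let $y\in R_\tau$. If $|\tau|<k$, then $y\in Kx$, and the same bound holds for $y$. If $|\tau|=k$, the identity $((ab)^{-1}|b^{-1})=\|b\|-(a^{-1}|b)$ shows that both $x^{-1}$ and $y^{-1}$ have product at least $\|\ov\tau\|-c$ with $\ov\tau^{\,-1}$. Hence $(x^{-1}|y^{-1})>c+\rho+\delta$, and hyperbolicity gives $(y^{-1}|sz)\le c+\rho+\delta$. Taking $z=\gamma_{\tau'}h^n$ proves the first equality in \eqref{eq:safe}. The second follows because $(\tau',s^{-1},\tau)$ is also admissible.

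\paragraph{A game with states.}
The states are the pairs $(p,\tau)$, where $p$ is a predicate or a new symbol $\top$ and $\tau$ is a tail. There is also a final state $\bot$, to which we assign the empty tail. At a configuration $(x,q)$ with $q\ne\bot$, Defender chooses a bit $i$. Attacker then chooses $(s,q')\in\Delta(q,i)$ and moves to $(xs,q')$. His target is $(1,\bot)$. The transitions are as follows.
\begin{itemize}
\item At $(\top,\tau)$, for either bit, Attacker may choose $(\ov e^{\,-1},(\top,\tau'))$ if there is a path $\pi e$ from $\iota$, with last edge $e$, such that $\pi$ and $\pi e$ have tails $\tau'$ and $\tau$. If $\tau$ is empty, he may choose $(1,\bot)$.
\item At $(p,\tau)$ with $p=p_0\cap p_1$, the bit $i$ forces $(1,(p_i,\tau))$.
\item At $(p,\tau)$ with $p$ disjunctive, the bit $0$ forces $(1,(\top,\tau))$. After the bit $1$, Attacker may choose $(s,(p',\tau'))$ with $(s,p')\in L_p$ and $(\tau,s,\tau')$ admissible. If $p'=R_\eta$, then $\tau'$ must end at $\eta$, and the new state is $(\top,\tau')$.
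\end{itemize}
Every transition gives an admissible triple. Put
\[
X_{(p,\tau)}=p\cap R_\tau,\qquad X_{(\top,\tau)}=R_\tau,\qquad X_\bot=K.
\]
The game has three properties.
\begin{enumerate}
\item[(a)] If $\pi$ has tail $\tau$ and $\ov\pi\in p$, then Attacker wins from $(\ov\pi,(p,\tau))$.
\item[(b)] If $q$ has tail $\tau$, $(s,q')\in\Delta(q,i)$ and $xs\in X_{q'}$, then $x\in R_\tau$, except possibly when $q$ is disjunctive and $i=1$.
\item[(c)] If for both bits $i$ there is $(s,q')\in\Delta(q,i)$ with $xs\in X_{q'}$, then $x\in X_q$.
\end{enumerate}
For (a), Attacker follows a derivation of $\ov\pi\in p$, always naming the tail of a path to the current element. In the states $\top$ he removes this path edge by edge. For (b), note that in the first kind of transition $\tau$ is a suffix of $\tau'e$. Property (c) follows from (b) and the definitions of the predicates.

Now replace each state other than $\bot$ by four copies, with the same tail and the same set $X_q$. They record Defender's last bit and a parity that changes in every round. Then no transition is a loop, and transitions with different bits have different targets unless both lead to $\bot$.

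\paragraph{The stateless game.}
By \eqref{eq:c}, the attracting point of an element of $K$ is never the repelling point of another. So the two elements in (F3) have no common fixed point, and suitable powers $a,b$ of them freely generate a free group. The elements $a^nb\in K$ do not commute with each other, so they have pairwise disjoint fixed sets.

From this infinite family choose, one at a time, elements $f_0,f_1$ and $h_q$ for all $q\ne\bot$. Put $\xi_q=\gamma_\tau h_q^+\in\Lambda_\tau$, where $\tau$ is the tail of $q$. We require that the chosen elements are distinct and that
\begin{equation}\label{eq:generic}
s\xi_q\ne s'\xi_{q'}\qquad(q\ne q',\ s,s'\in S).
\end{equation}
Each choice excludes only finitely many elements. For a large $N$, define $m_q=\gamma_\tau h_q^N$, $m_\bot=1$ and $v_i=f_i^N$. The game is
\[
V=\{v_0,v_1\},\qquad
U=\{v_i^{-1}m_q^{-1}\,s\,m_{q'}\mid (s,q')\in\Delta(q,i)\}.
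\]
If Attacker wins from $(x,q)$, he wins from $xm_q$ by copying his strategy. For the converse, put $M=\bigcup_{q\ne\bot}X_qm_q$. Note that $M\subseteq K$. We prove that for all large $N$
\begin{equation}\label{eq:closed}
\Pre(M\cup\{1\})\subseteq M.
\end{equation}

Say that a sequence $y_N$ \emph{ends at} $\zeta\in\ov G$ if $y_N^{-1}\to\zeta$. In this case $y_Ns^{-1}$ ends at $s\zeta$, and the dynamics on $\ov G$ give the following rules for $q\ne\bot$:
\begin{itemize}
\item $y_Nm_q$ ends at $h_q^-$ if $\zeta\ne\xi_q$, and $y_Nm_q^{-1}$ ends at $\xi_q$ if $\zeta\ne h_q^-$;
\item $y_Nv_i$ ends at $f_i^-$ if $\zeta\ne f_i^+$, and $y_Nv_i^{-1}$ ends at $f_i^+$ if $\zeta\ne f_i^-$.
\end{itemize}
Since $(\tau,1,\tau)$ is admissible, $E_\tau\cap\Lambda_\tau=\emptyset$. So if $q$ has tail $\tau$, every sequence with $y_N\in R_\tau m_q$ ends at $h_q^-$. In particular, the sets $R_\tau m_q$ for different states $q$ are disjoint when $N$ is large.

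Suppose that \eqref{eq:closed} fails for infinitely many $N$. We omit $N$ from the notation. There are $y\notin M$ and moves $u_0,u_1$ with $w_i=yv_iu_i\in M\cup\{1\}$. Pass to a subsequence on which $u_i$ comes from a fixed transition $(s_i,q_i')\in\Delta(q_i,j_i)$, and on which either always $w_i=1$ or always $w_i\in X_{r_i}m_{r_i}$ for a fixed state $r_i$. Put $x_i=w_im_{q_i'}^{-1}s_i^{-1}$. Then
\begin{equation}\label{eq:y}
y=x_i\,m_{q_i}\,v_{j_i}v_i^{-1}\qquad(i=0,1).
\end{equation}
By compactness we may assume that $x_i$ ends at some point $\zeta_i$. Let $\tau_i'$ be the tail of $q_i'$.

Call $u_i$ \emph{matched} if $q_i'=\bot$ or $q_i'=r_i$. In this case $x_is_i\in X_{q_i'}$, where for $\bot$ we use $M\subseteq K$. So $\zeta_i\in s_iE_{\tau_i'}$. If $u_i$ is not matched, then $w_i$ ends at $1$ or at $h_{r_i}^-\ne h_{q_i'}^-$, and so $\zeta_i=s_i\xi_{q_i'}$.

In both cases $\zeta_i\ne\xi_{q_i}$, by \eqref{eq:safe} and \eqref{eq:generic} respectively. Hence $x_im_{q_i}$ ends at $h_{q_i}^-$. By \eqref{eq:y}, the sequence $y$ ends at $h_{q_i}^-$ if $j_i=i$, and at $f_i^+$ otherwise. The answers for $i=0$ and $i=1$ must agree, and the points $f_0^+$, $f_1^+$ and $h_q^-$ are all distinct. Therefore $j_0=0$, $j_1=1$ and $q_0=q_1$. Call this state $q$ and its tail $\tau$. By \eqref{eq:y}, $x_0=x_1=ym_q^{-1}$, and so $\zeta_0=\zeta_1$.

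If neither move is matched, then $s_0\xi_{q_0'}=s_1\xi_{q_1'}$ with $q_0'\ne q_1'$. This contradicts \eqref{eq:generic}.

Suppose that only $u_i$ is matched. If $x_i\in R_\tau$, then $\zeta_i\in E_\tau$ and $\zeta_{1-i}\in s_{1-i}\Lambda_{\tau_{1-i}'}$, which contradicts \eqref{eq:safe}. Otherwise, by (b), $q$ is disjunctive and $i=1$. Then $s_0=1$ and $\tau_0'=\tau$, so $\zeta_0\in\Lambda_\tau$, while $\zeta_1\in s_1E_{\tau_1'}$. This again contradicts \eqref{eq:safe}.

So both moves are matched. By (c) we get $ym_q^{-1}\in X_q$, that is, $y\in M$. This contradiction proves \eqref{eq:closed}.

Fix a large $N$. By \eqref{eq:closed} we have $\Win\subseteq M$. Let $\pi$ be a path from $\iota$ with tail $\tau$, and let $q$ be a copy of the state $(p,\tau)$. By (a) and the disjointness of the sets $R_\tau m_q$,
\[
\ov\pi\in p\iff\ov\pi\,m_q\in\Win.
\]
The game and the finitely many markers are fixed, so the position $\ov\pi m_q$ is computable from $\pi$. Hence $\Win$ is undecidable. \qed

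\end{document}
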